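\documentclass{article}
\usepackage{times,amsmath,amsfonts,bm}
\usepackage[round]{natbib}
\def\vx{{\bm{x}}}
\def\E{\mathbb{E}}

\title{On Tangent Bounds for\\Distinguishability Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise-contrastive estimation (NCE) fits a model by training it to tell data from noise. \citet{g15} showed that when the noise is a frozen copy of the current model, the NCE gradient is half the gradient of the log likelihood. His proof and its later simplification both compute the gradient and then apply an identity for the mean of the score. We give a proof that does neither.
Specifically:
(i) the theorem follows from two elementary inequalities that become equalities at the current parameter,
(ii) this argument only needs the derivatives in question to exist, and covers smooth models for which the score identity is false, and
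(iii) the same device helps recover the companion result on generative adversarial networks, whose broadest wording needs a qualification.
\end{abstract}

\section{Introduction}

A family of densities $p_\theta$ is usually fitted to a data distribution $p_d$ by maximum likelihood estimation (MLE). An alternative is to ask a classifier $p_c$ to separate the data from samples of a second distribution $p_g$, and to score it by
\[
V=\E_{p_d}\log p_c(y=1\mid\vx)+\E_{p_g}\log p_c(y=0\mid\vx).
\]
In noise-contrastive estimation \citep{nce}, the model defines the classifier through
\[
p_c(y=1\mid\vx)=\frac{p_\theta(\vx)}{p_\theta(\vx)+p_g(\vx)}
\]
and is trained to increase $V$. In a generative adversarial network (GAN), the model is $p_g$ itself and is trained to decrease $V$ \citep{gan}.

{\em Self-contrastive estimation} (SCE) is NCE with $p_g$ reset to the current model before each step. The main theorem of \citet{g15} says that its gradient is half that of MLE. \citet[Section~4.1]{gkr} give a simplified proof, which also allows unnormalized models and any ratio of noise to data. \citet{xu} also treats the unnormalized case. The shortest derivation we know of substitutes $p_g=p_\theta$ into the NCE gradient formula of \citet[Eq.~10]{mt}.

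Written out in full, that derivation has the same steps as the original. One moves the derivative inside both expectations, differentiates the two logistic terms, and evaluates the resulting weights. One then removes the noise term using the {\em score identity} $\E_{p_\theta}\partial_\theta\log p_\theta=0$, whose proof is a third differentiation under an integral sign. In this paper we drop all of these steps. We show
\begin{itemize}
\item The SCE theorem follows from $1+\rho\ge2\sqrt\rho$ and Jensen's inequality, with no derivative computed.
\item This proof applies to strictly more models than the calculation does.
\item A GAN with an optimal discriminator does not implement MLE, although a particular suboptimal discriminator does.
\end{itemize}

The ingredients are classical. That a tight bound shares the derivative of the function it bounds is familiar from EM and MM algorithms \citep{mm}. Our first bound is the tangent to the log-sigmoid at zero, which can be read from the symmetrization used by \citet{jj}. Our second is a case of Gibbs' inequality, the well-known variational counterpart of the score identity. Our contribution is to use them to prove this theorem, which we have not seen done elsewhere.

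Gradients can be compared one coordinate at a time, so we let $\theta$ range over an open interval containing the current value $\theta_0$. As in \citet{g15}, the $p_\theta$ are strictly positive probability densities or mass functions. The distribution $p_d$ is arbitrary, and may be empirical, until Section~\ref{sec:gan}.

\section{Self-contrastive estimation}
\label{sec:sce}

Freeze $p_g=p_{\theta_0}$ and write $\rho=p_\theta/p_g$. Then $V=D+N$, where the data term $D$, the noise term $N$, and the log likelihood $L$ (measured from its value at $\theta_0$) are
\[
D(\theta)=\E_{p_d}\log\frac{\rho}{1+\rho},\qquad
N(\theta)=-\E_{p_g}\log(1+\rho),\qquad
L(\theta)=\E_{p_d}\log\rho .
\]
The theorem is that {\em whenever $D$, $N$ and $L$ are differentiable at $\theta_0$,}
\begin{equation}
V'(\theta_0)=\tfrac12L'(\theta_0).
\label{eq:main}
\end{equation}

To prove it, use $1+\rho\ge2\sqrt\rho$ in $D$, and Jensen's inequality with $\E_{p_g}\rho=1$ in $N$:
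\begin{equation}
D-\tfrac12L\;\le\;-\log2\;\le\;N .
\label{eq:bounds}
\end{equation}
Both are equalities at $\theta_0$, where $\rho=1$. So $\theta_0$ maximizes $D-\frac12L$ and minimizes $N$. Each therefore has derivative zero there, and so does their sum $V-\frac12L$. This completes the proof.

The equality case also gives the remaining assertion about SCE in \citet{g15}, that $V(\theta_0)=-2\log2$ at every step.

The setting of \citet{gkr} needs no new idea. Suppose there are $\nu>0$ noise samples per data point, so that $D=\E_{p_d}\log\frac{\rho}{\rho+\nu}$ and $N=-\nu\,\E_{p_g}\log(1+\rho/\nu)$. Suppose also that $p_\theta$ has total mass $Z(\theta)$, scaled so that $Z(\theta_0)=1$. The weighted arithmetic--geometric mean inequality $\rho+\nu\ge(1+\nu)\rho^{1/(1+\nu)}$ and Jensen's inequality give
\[
D\le\frac{\nu}{1+\nu}L-\log(1+\nu),\qquad N\ge-\nu\log(1+Z/\nu),
\]
again with equality at $\theta_0$. If $D$, $N$, $L$ and $Z$ are differentiable there, the two sides of each inequality have the same derivative. Hence $V'=\frac{\nu}{1+\nu}(L-\log Z)'$ at $\theta_0$, and $L-\log Z$ is the log likelihood of the normalized model.

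\section{Interpreting the regularity assumption}

The proof above does not depend on this section, whose purpose is to compare hypotheses.

\citet{g15} assumes that $p_\theta(\vx)$ and $\partial_\theta p_\theta(\vx)$ are continuous, and in the course of the proof exchanges derivatives with expectations. Such an exchange asserts that the derivative of an expectation exists, and that it equals the expected derivative. We use only the first assertion. Whenever the original calculation is valid, then, Eq.~\ref{eq:main} applies, and it reads
\[
V'(\theta_0)=\tfrac12\,\E_{p_d}\,\partial_\theta\log p_\theta(\vx)\big|_{\theta=\theta_0},
\]
with $V'(\theta_0)$ equal to the mean of the sampled SCE gradient. This is the original conclusion in full.

For a smooth model and a finite training set, $D$ and $L$ are finite sums of differentiable functions. Our hypothesis then says only that the left side of Eq.~\ref{eq:main} exists. One example shows that continuity does not guarantee this, and that it can hold when the score identity fails.

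Let $q(x)=1/(\pi(1+x^2))$ and fix $\alpha\in\{\frac12,1\}$. For $|\theta|<1$ put $\epsilon=|\theta|^\alpha$ and
\[
p_\theta(x)=q(x)+\frac\theta2\big(q(x)-\epsilon\,q(\epsilon x)\big),\qquad\theta_0=0 .
\]
For $\theta\ne0$, the ratio $w=\epsilon q(\epsilon x)/q(x)=\epsilon(1+x^2)/(1+\epsilon^2x^2)$ lies in $[\epsilon,1/\epsilon]$ and has $\E_qw=1$. Thus $\rho=1+\theta(1-w)/2$ lies in $[\frac12,\frac32]$, and $p_\theta$ is a positive probability density. Moreover,
\[
\partial_\theta\big[\theta\epsilon\,q(\epsilon x)\big]
=\epsilon\big[(1+\alpha)q(\epsilon x)+\alpha\,\epsilon x\,q'(\epsilon x)\big]
\]
tends to zero uniformly in $x$ as $\theta\to0$. So $p_\theta(x)$ and $\partial_\theta p_\theta(x)$ are jointly continuous. The score at $\theta_0$ equals $\frac12$ for every $x$, which violates the score identity.

Now let $v=\theta(1-w)/4$, so that $1+\rho=2(1+v)$, $|v|\le\frac14$ and $\E_qv=0$. By Taylor's theorem,
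\[
N(\theta)-N(0)=\E_q\big[v-\log(1+v)\big]\in\big[\tfrac14\E_qv^2,\ \E_qv^2\big].
\]
Substituting $u=\epsilon x$, we find
\[
\E_qw^2=\int\frac{\epsilon+u^2/\epsilon}{\pi(1+u^2)^2}\,du=\frac{\epsilon+\epsilon^{-1}}2,
\qquad\text{so}\qquad
\E_qv^2=\frac{(1-\epsilon)^2}{32}\,|\theta|^{2-\alpha}.
\]

Take any finite training set. If $\alpha=1$, then $N(\theta)-N(0)$ is at least a positive multiple of $|\theta|$ near zero, and $V'(0)$ does not exist. Every proof must therefore assume something beyond continuity. If $\alpha=\frac12$, then $N'(0)$ exists, and Eq.~\ref{eq:main} gives $V'(0)=\frac14$. Differentiating inside the expectations would give $\frac14-\frac14=0$. Here the theorem about $V'$ holds although the calculation fails. The exchange is needed only to identify $V'$ with the mean of a sampled gradient.

\section{Optimal discriminators do not give maximum likelihood}
\label{sec:gan}

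Now let $p_\theta$ be the generator of a GAN, with current value $p_g=p_{\theta_0}$. Assume that $p_d$ has a density and put $r=p_d/p_g$. During a generator step the discriminator is frozen, and the generator descends
\[
G(\theta)=\E_{p_\theta}f,\qquad f(\vx)=\log p_c(y=0\mid\vx).
\]
Say that a $p_g$-integrable cost $f$ {\em implements MLE at $p_g$} if $G'(\theta_0)=-L'(\theta_0)$ for every family through $p_g$ along which both derivatives exist. (Along a single family, the two numbers could agree by accident.) The criterion of \citet{g15} is that {\em $f$ implements MLE if and only if $f+r$ is constant almost everywhere.}

Sufficiency is another tight bound. If $f=c-r$, then
\[
G+L=c-\E_{p_d}[\rho-\log\rho]\le c-1,
\]
with equality at $\theta_0$, so $G'+L'=0$ there.

For necessity, let $h=f+r$ and $s=\tanh h-\E_{p_g}\tanh h$. Consider the family $p_\theta=(1+\theta s)p_g$ near $\theta_0=0$, which is continuous whenever $f$, $p_d$ and $p_g$ are. Since $s$ is bounded,
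\[
G'(0)+L'(0)=\E_{p_g}[fs]+\E_{p_d}s=\operatorname{Cov}_{p_g}(h,\tanh h).
\]
This covariance equals $\frac12\E[(h_1-h_2)(\tanh h_1-\tanh h_2)]$ for independent copies $h_1,h_2$ of $h$. It is therefore positive unless $h$ is constant almost everywhere.

The discriminator that maximizes $V$ is $p_c(y=1\mid\vx)=r/(1+r)$ \citep[Proposition~1]{gan}. It gives $f+r=r-\log(1+r)$, which is strictly increasing in $r\ge0$. So it implements MLE only when $r$ is constant, that is, when $p_g$ already equals $p_d$. In terms of its logit $a=\log r$, the game charges $-\log(1+e^a)$ where MLE requires $-e^a$. This is the negative result derived in \citet{g15}.

Nor can one fixed discriminator implement MLE at two different generators $p_g$ and $\tilde p_g$ when $p_d>0$. The criterion would make $p_d/p_g-p_d/\tilde p_g$ constant, so $p_g-\tilde p_g$ would have constant sign. Both densities integrate to one, so they would be equal.

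The abstract of \citet{g15} goes further and excludes every discriminator. If the discriminator may be chosen afresh at each step, that wording is too broad. The choice
\[
p_c(y=1\mid\vx)=1-e^{-r(\vx)}
\]
gives $f=-r$ with $V$ unchanged. This merely moves Goodfellow's likelihood cost into the discriminator's output unit. Such a discriminator does not maximize $V$, so his conclusion that MLE requires leaving the minimax game stands.

\section{Discussion}

The equivalence of SCE and MLE is contained in Eq.~\ref{eq:bounds}. The difference $V-\frac12L$ is the sum of one function that the current model maximizes and another that it minimizes, and the factor $\frac12$ is the exponent in a geometric mean. The proof uses no gradient formula, no score identity and no exchange of limits.

The remaining point of \citet{g15}, that the theory then available did not guarantee convergence of GANs in the non-convex case, is an observation about the literature rather than a theorem, and we have not addressed it.

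\end{document}
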